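# APERIODIC ORDERS RESTORE VISCOSITY CONVERGENCE AT THE CRITICAL STEP SIZE FOR AFFINE FORWARD OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the critical step size, a forward–backward mapping is nonexpansive but need not be averaged, and a viscosity scheme that sweeps through several such mappings can miss their common solutions. This paper asks whether the order of application can replace averaging, when a viscosity step follows each mapping. For every $N\ge2$, one fixed order is constructed that gives strong convergence, under the standard parameter conditions, for any $N$ compositions of averaged and affine nonexpansive mappings with a common fixed point in a Hilbert space. This covers split equilibrium problems together with variational inclusions whose critical forward operators are affine. The order has $O(n\log n)$ distinct blocks of length $n$. In finite dimension, an explicit order with at most $(N+3)n$ blocks suffices, while any order that works for all plane rotations has at least $(N-1)n+1$. For arbitrary nonlinear nonexpansive mappings, no order works.

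2020 Mathematics Subject Classification. 47H09; 47J22; 47J25; 47A35; 68R15.

Key words and phrases. viscosity approximation; variational inclusion problems; split equilibrium problems; control sequence; factor complexity.

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if $T=(1-t)I+tR$ with $0<t<1$ and $R$ nonexpansive. Its fixed point set is written $Fix(T)$.

The *variational inclusion problem* asks for $z$ with
$$0\in Bz+Mz, \tag{1.1}$$
where $M$ is maximal monotone and $B:H\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$. Its solutions are the fixed points of $J_{M,\lambda}(I-\lambda B)$, where $J_{M,\lambda}=(I+\lambda M)^{-1}$. This mapping is averaged for $0<\lambda<2\alpha$. At the *critical step size* $\lambda=2\alpha$ it can be any nonexpansive mapping $T$: take $B=I-T$, $\alpha=1/2$ and $M=0$.

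For a bifunction $F$ on a closed convex set $C\subset H$, put $EP(F)=\{z\in C:F(z,y)\ge0\text{ for all }y\in C\}$. Given bifunctions $F_i$ in a second Hilbert space $H_2$ and bounded linear operators $A_i:H\to H_2$, the *family of split equilibrium problems* has the solution set
$$SEP=\{z\in EP(F):A_iz\in EP(F_i),\ i=1,\dots,N_1\}.$$

In 2024, Deepho [7] studied a viscosity scheme for a point of $SEP$ that also solves $N_2$ inclusions and a fixed point problem:
$$\begin{aligned}
u_{i,n}&=T^F_{r_n}\big(I-\gamma A_i^*(I-T^{F_i}_{r_n})A_i\big)z_n,\\
\bar z_n&=J_{M_{N_2},\lambda_{N_2,n}}(I-\lambda_{N_2,n}B_{N_2})\cdots J_{M_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_{i,n},\\
z_{n+1}&=\epsilon_n\xi f(z_n)+\sigma_nz_n+((1-\sigma_n)I-\epsilon_nD)S_n\bar z_n.
\end{aligned}\tag{1.2}$$
Here $T_r^F$ is the resolvent of $F$. The hypotheses of [7, Theorem 3.1] admit $\lambda_{k,n}=2\alpha_k$ and require $\sigma_n\to0$, so no averaging need remain in the limit.

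At this endpoint the asserted convergence fails. On $\mathbb R$, take $B_1=B_2=I$, $M_1=M_2=0$ and $\lambda_{k,n}=2$, and let the equilibrium and fixed point problems be trivial. The sweep is then the identity. With $D=I$, $\xi=1$ and $f\equiv1$, the iterates tend to $1$, although the only solution is $0$.

The same obstacle appears in the work of Bauschke [2], who extended the theorems of Halpern [9] and Wittmann [17] to $N$ nonexpansive mappings used cyclically. He assumed that the cyclic compositions fix only the common fixed points. The usual way to secure this assumption is to replace the mappings by averaged ones. This paper asks a different question:

*Can one keep the mappings and restore convergence by using them in another order, fixed in advance? How complicated must that order be?*

An *order* is an infinite word $\omega=\omega_1\omega_2\cdots$ over $\{1,\dots,N\}$. Its *complexity* $p_\omega(n)$ is the number of its distinct factors (blocks of consecutive letters) of length $n$. We consider
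$$z_{n+1}=\epsilon_n\xi f(z_n)+\sigma_nz_n+((1-\sigma_n)I-\epsilon_nD)T_{\omega_n,n}z_n, \tag{1.3}$$
where $T_{1,n},\dots,T_{N,n}$ are the individual mappings and $\sigma_n=0$ is allowed. The viscosity step is taken after each mapping. If it were taken only after every $q\ge2$ mappings, identical rotations through $2\pi/q$ would defeat every order.

Theorem 3.1 gives a positive answer for compositions of averaged and affine nonexpansive mappings with a common fixed point. One order of complexity $O(n\log n)$ works in all Hilbert spaces, and one of complexity at most $(N+3)n$ works in all finite dimensions. Corollary 3.2 applies this to the problems in (1.2), assuming that the critical $B_k$ are affine and that the limit of $S_n$ is such a composition. The resolvents may be nonlinear. Theorem 3.4 shows that complexity $(N-1)n+1$ is necessary and that no reshuffling of complete sweeps works. It also shows that one arbitrary nonexpansive mapping in the family can defeat all orders.

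Non-cyclic orders have been studied extensively for projections; see [8, 14]. For linear isometries, the closest earlier results are the random ergodic theorem [10] and the sequence generators of Veech [16]. The latter come from normal numbers and produce uniformly distributed products in compact groups; see also [11]. To the best of our knowledge, orders of nearly linear complexity are new even in the linear case (Corollary 3.3). The insertion of a spacer between copies of a word is Chacon's idea [5], and the random sampling in Lemma 2.6 follows the idea of Alon and Roichman [1].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A *list* is a finite nonempty family in which repetitions are allowed, and $\operatorname{avg}$ denotes the arithmetic mean over a list.

**Assumption 2.1.** *Each bifunction is defined on the square of a nonempty closed convex set and vanishes on the diagonal. It is monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.*

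**Lemma 2.2.** [3, 6]

1. *Under Assumption 2.1, $T_r^F$ is firmly nonexpansive and $Fix(T_r^F)=EP(F)$. The resolvent $J_{M,r}$ is also firmly nonexpansive. Either family $R_r$ satisfies $\|R_sx-R_rx\|\le|1-s/r|\,\|R_rx-x\|$.*
2. *A composition of averaged mappings is averaged. If the factors have a common fixed point, the composition fixes exactly their common fixed points.*
3. *A nonexpansive linear operator and its adjoint have the same fixed vectors.*

**Definition 2.3.** A mapping $T:H\to H$ is *linearly averaged* if there are a nonexpansive linear operator $L$ and a constant $\kappa>0$ such that, for all $x,y\in H$,
$$\|Tx-Ty-L(x-y)\|^2\le\kappa\big(\|x-y\|^2-\|Tx-Ty\|^2\big). \tag{2.1}$$

**Lemma 2.4.** *Every finite composition of averaged mappings and affine nonexpansive mappings is linearly averaged.*

*Proof.* An averaged mapping $(1-t)I+tR$ satisfies (2.1) with $L=I$ and $\kappa=t/(1-t)$. An affine nonexpansive mapping satisfies it with its linear part.

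Suppose $T,T'$ satisfy (2.1) with $(L,\kappa)$ and $(L',\kappa')$. Let $d,d'$ be the successive losses in squared distance when $T$ and then $T'$ are applied to $x,y$. Then
$$\|T'Tx-T'Ty-L'L(x-y)\|\le\sqrt{\kappa'd'}+\sqrt{\kappa d}\le\sqrt{(\kappa+\kappa')(d+d')}.\qquad\square$$

For linear operators $V_1,\dots,V_N$ and a word $w=w_1\cdots w_k$, put $V_w=V_{w_1}\cdots V_{w_k}$. The empty word gives $I$. The next lemma uses Schäffer's dilation [13].

**Lemma 2.5.** *Let $V_1,\dots,V_N$ be nonexpansive linear operators on $H$ with common fixed space $E$. There are unitary operators $U_1,\dots,U_N$ on a complex Hilbert space containing the complexification $H_{\mathbb C}$, with common fixed space $E_{\mathbb C}$, such that $P_{H_{\mathbb C}}U_wv=V_wv$ for all words $w$ and all $v\in H$.*

*Proof.* Identify $H_{\mathbb C}$ with coordinate $0$ of $\ell^2(\mathbb Z,H_{\mathbb C})$. Put
$$(U_ax)_0=V_ax_0+(I-V_aV_a^*)^{1/2}x_{-1},\qquad (U_ax)_1=(I-V_a^*V_a)^{1/2}x_0-V_a^*x_{-1},$$
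and $(U_ax)_j=x_{j-1}$ otherwise. Each $U_a$ is unitary. It preserves the vectors supported on $j\ge0$ and acts on their zeroth coordinate by $V_a$. A fixed vector is constant on $j\le-1$ and on $j\ge1$, so it is supported at $0$. $\square$

**Lemma 2.6.** *For each integer $R\ge2$ there is a list $\Lambda(R)$ of $O(\log R)$ integers in $[0,R)$ with the following property. If $U$ is unitary and $\|y\|\le1$, then $y=y'+y''$ with*
$$\|Uy'-y'\|\le\frac{2\pi}R,\qquad\|y''\|^2\le2\operatorname*{avg}_{\ell\in\Lambda(R)}\|U^\ell y-y\|^2.$$

*Proof.* Let $2\pi/R\le\theta\le\pi$. For $\ell$ uniform in $\{0,\dots,R-1\}$, the expectation of $\cos\ell\theta$ is at most $1/(R\sin(\theta/2))\le1/2$. By Hoeffding's inequality, the mean of $q$ independent samples exceeds $5/8$ with probability at most $e^{-q/128}$.

The interval has a $1/(8R)$-net of at most $26R$ points. For $q=\lfloor128\log(26R)\rfloor+1$, some sample $\Lambda(R)$ therefore has mean at most $5/8$ on the whole net. The mean is even and $R$-Lipschitz in $\theta$, so it is at most $3/4$ whenever $2\pi/R\le|\theta|\le\pi$. For these $\theta$,
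$$\operatorname*{avg}_{\ell\in\Lambda(R)}|e^{\mathrm i\ell\theta}-1|^2\ge\tfrac12.$$
Take for $y'$ the spectral projection of $y$ onto the arc $|\theta|<2\pi/R$. $\square$

Both of our orders are limits of words built by the rule
$$W_{m+1}=W_m^{2K_m}\,s_{m,1}W_m\,s_{m,2}W_m\cdots s_{m,K_m}W_m,\qquad m\ge1. \tag{2.2}$$
The words $s_{m,j}$, which may be empty, are the *spacers* of stage $m$. Let $h_m=|W_m|$, and let $\mathcal P_m$ be the list of the $3K_m$ prefixes that precede the displayed copies of $W_m$.

**Lemma 2.7.** *Let $U_1,\dots,U_N$ be unitary. For a vector $x$, put $x'=\operatorname{avg}_{g\in\mathcal P_m}U_gx$ and $\delta=(\|x\|^2-\|x'\|^2)^{1/2}$. Then*
$$\|x'-x\|\le6\delta,\qquad\operatorname*{avg}_{g\in\mathcal P_m}\|U_gx-x\|^2\le49\delta^2,\qquad\operatorname*{avg}_{1\le j\le K_m}\|U_{s_{m,j}}x-x\|^2\le49\delta^2.$$

*Proof.* Drop the index $m$. Enumerate $\mathcal P$ by length as $g_0,\dots,g_{3K-1}$, and put $\rho_j=\|U_{g_j}x-x'\|$. Then $\sum\rho_j^2=3K\delta^2$, so any $K$ of these numbers have quadratic mean at most $\sqrt3\delta$.

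For $0\le k<K$ and $1\le j\le K$,
$$\|U_W^jx-x\|=\|U_W^{k+j}x-U_W^kx\|\le\rho_{k+j}+\rho_k.$$
Averaging over $k$ gives $\|U_W^jx-x\|\le2\sqrt3\delta$. Choosing $j$ with $\rho_j\le\sqrt3\delta$ gives $\|x'-x\|\le3\sqrt3\delta$. The first two estimates follow.

Since $g_{2K-1+j}=g_{2K-2+j}Ws_j$,
$$\|U_{s_j}x-x\|\le\|U_{Ws_j}x-x\|+\|U_Wx-x\|\le\rho_{2K-1+j}+\rho_{2K-2+j}+2\sqrt3\delta.$$
The quadratic mean of the right side is at most $4\sqrt3\delta\le7\delta$. $\square$

**The order $\omega^\circ$.** Let $a_m\in\{1,\dots,N\}$ be congruent to $m+1$ modulo $N$, and put
$$W_1=1,\qquad W_{m+1}=W_mW_m\,a_m\,W_m. \tag{2.3}$$
This is (2.2) with $K_m=1$. Its limit is $\omega^\circ$.

**The order $\omega^*$.** Put $W_1=12\cdots N$, and let $\mathcal L_0$ be the list of the $N$ letters. Suppose that $m\ge2$ is even and that $W_{m-1}$ and the lists of words $\mathcal L_0,\dots,\mathcal L_{m-2}$ are known. Set
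$$K_m=(m-1)\prod_{k=0}^{m-2}|\mathcal L_k|,\qquad K_{m-1}=2^{4^mK_m^2}. \tag{2.4}$$
At stage $m-1$ all spacers are empty, so $W_m=W_{m-1}^{3K_{m-1}}$. At stage $m$, repeat each of $\mathcal L_0,\dots,\mathcal L_{m-2}$ until it fills exactly $K_m/(m-1)$ spacer positions. Then define
$$\mathcal L_{m-1}=\big(W_{m-1}^\ell:\ell\in\Lambda(3K_{m-1}2^{m-1})\big),\qquad\mathcal L_m=\big(g^\ell:g\in\mathcal P_m,\ \ell\in\Lambda(2^m)\big).$$
The limit of the words $W_m$ is $\omega^*$.

Words in $\mathcal L_k$ have length at most $2^kh_{k+1}$. Hence, for even $m$,
$$|s|\le2^mh_{m-1}\le2^{-m}h_m\qquad(s\in\mathcal L_0\cup\dots\cup\mathcal L_{m-2}). \tag{2.5}$$

## 3. Main Result

**Theorem 3.1.** *Let $N\ge2$, and let $T_1,\dots,T_N:H\to H$ be linearly averaged with $\Omega=\bigcap_aFix(T_a)\ne\emptyset$. Let $T_{a,n}$ be nonexpansive mappings that fix every point of $\Omega$ and converge to $T_a$ uniformly on bounded sets. Let $f:H\to H$ be a contraction with constant $\alpha$. Let $D$ be a bounded self-adjoint linear operator with $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$, and let $\xi>0$ satisfy $\alpha\xi<\bar\xi$. Assume that $\epsilon_n,\sigma_n\in[0,1]$ and*

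- (C1) $\epsilon_n\to0$;
- (C2) $\sum\epsilon_n=\infty$;
- (C3) $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$;
- (C4) $\sigma_n\to0$.

*Suppose that $\omega=\omega^*$, or that $\dim H<\infty$ and $\omega=\omega^\circ$. Then, for every $z_1\in H$, the sequence (1.3) converges strongly to the unique $z^*\in\Omega$ with*
$$\langle(D-\xi f)z^*,z^*-z\rangle\le0\qquad(z\in\Omega). \tag{3.1}$$
*The two orders depend only on $N$ and satisfy*
$$p_{\omega^*}(n)=O(n\log n),\qquad p_{\omega^\circ}(n)\le(N+3)n. \tag{3.2}$$

*Proof.* Put $c=\bar\xi-\alpha\xi$. The operator $D-\xi f$ is Lipschitz and $c$-strongly monotone, and $\Omega$ is closed and convex. So (3.1) has a unique solution. Steps 1–4 concern the orders, and Steps 5–7 concern the iterates.

**Step 1. Block structure of the orders.**

Let $\mathcal G_m$ consist of the empty word together with the letters, in the case of $\omega^\circ$, or together with the words of $\mathcal L_0,\dots,\mathcal L_{m-1}$, in the case of $\omega^*$. We claim that, for every $m$,
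$$\omega=W_mt_1W_mt_2\cdots,\qquad t_j\in\mathcal G_m. \tag{3.3}$$

Let $\mathcal X$ be the set of finite concatenations, possibly empty, of words $W_mt$ with $t\in\mathcal G_m$. We show by induction on $k\ge m$ that $W_k\in\mathcal XW_m$ and, for $\omega^*$, that $\mathcal L_k\subset\mathcal X$. By the induction hypothesis, each spacer $s$ of stage $k$ belongs to $\mathcal G_m$ or to $\mathcal X$. In both cases $W_ks\in\mathcal X$, and also $W_k\in\mathcal X$. Hence $\mathcal P_k$ and $\mathcal L_k$ lie in $\mathcal X$, and $W_{k+1}\in\mathcal XW_m\cap W_k\mathcal X$. This completes the induction and gives (3.3).

Both orders therefore have the following properties.

- (W1) Every letter occurs with bounded gaps.
- (W2) $\prod_m(3K_mh_m/h_{m+1})>0$.
- (W3) For each $\eta>0$ there are arbitrarily large $m$ such that disjoint copies of $W_m$ cover all but a fraction $\eta$ of every sufficiently long factor.

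Property (W1) follows from (3.3) once $W_m$ contains all letters. For $\omega^\circ$, the other two hold because $h_{m+1}=3h_m+1$ and $|t_j|\le1$. For $\omega^*$, (W2) follows from (2.5). To obtain (W3), use (3.3) with $m$ even. The word $W_m$ and the words of $\mathcal L_{m-1}$ are powers of $W_{m-1}$, and all other $t_j$ satisfy (2.5).

**Step 2. The bounds (3.2) hold.**

For $\omega^\circ$ the case $n=1$ is clear. Let $h_{m-1}<n\le h_m$. Every factor of length $n$ lies in some $W_mtW_m$ with $t\in\mathcal G_m$. At most $h_m-n+1\le2n$ of them lie in $W_m$. Each of the $N+1$ choices of $t$ contributes at most $n$ others.

For $\omega^*$ and $n>h_2$, take $m$ even with $h_m<n\le h_{m+2}$. By (2.4) and (2.5),
$$h_{m+1}\le4K_mn,\qquad4^mK_m^2\le\log_2n,\qquad|\mathcal L_{m-1}|=O(\log n).$$
Every factor of length $n$ lies in some $W_{m+2}tW_{m+2}$ with $t\in\mathcal G_{m+2}$, and $W_{m+2}$ is a power of $W_{m+1}$. There are three cases.

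(a) The factor does not meet $t$, or $t\in\mathcal L_{m+1}$. Then it occurs in a power of $W_{m+1}$. There are at most $h_{m+1}$ such factors.

(b) The factor meets $t\in\mathcal L_{m-1}$, which is a power of $W_{m-1}$. At most $n$ factors contain a given $t$. Any other factor either occurs in a power of $W_{m-1}$, or crosses one end of $t$ and is determined by that end and its position, independently of $t$. The total is at most $(|\mathcal L_{m-1}|+3)n$.

(c) The factor meets $t\in\mathcal L_0\cup\dots\cup\mathcal L_{m-2}\cup\mathcal L_m$. There are $O(mK_m)$ such words $t$, and each contributes at most $n+2^mh_{m+1}$ factors. The total is $O(m2^mK_m^2n)$.

All three counts are $O(n\log n)$.

**Step 3. The products of the stage averages tend to zero off the fixed space.**

Let $V_1,\dots,V_N$ be nonexpansive linear operators on $H$ with common fixed space $E$. Put $G_m=\operatorname{avg}_{g\in\mathcal P_m}V_g$. We claim that
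$$\lim_{m\to\infty}\|G_{m-1}\cdots G_nv\|=0\qquad(n\ge1,\ v\in E^\perp). \tag{3.4}$$

Assume $\|v\|\le1$, and take the operators $U_a$ of Lemma 2.5. For $m\ge n$ define
$$v_n=v,\qquad v_{m+1}=\operatorname*{avg}_{g\in\mathcal P_m}U_gv_m,\qquad\delta_m^2=\|v_m\|^2-\|v_{m+1}\|^2.$$
Then $\sum\delta_m^2\le1$ and $v_m\perp E_{\mathbb C}$. The vector in (3.4) is $P_{H_{\mathbb C}}v_m$.

For $\omega^\circ$, Lemma 2.7 gives $v_{m+1}-v_m\to0$ and $U_{a_m}v_m-v_m\to0$. Since $a_m$ runs cyclically through the letters, $U_av_m-v_m\to0$ for every $a$. Each weak cluster point thus lies in $E_{\mathbb C}\cap E_{\mathbb C}^\perp$, so $v_m\rightharpoonup0$. As $\dim H<\infty$, (3.4) follows.

For $\omega^*$ we must also pass from weak to strong convergence. Put
$$e_k(y)^2=\operatorname*{avg}_{s\in\mathcal L_k}\|U_sy-y\|^2.$$
For even $m\ge n$, the choice of spacers and Lemma 2.7 give
$$\sum_{k=0}^{m-2}e_k(v_m)^2\le49m\delta_m^2. \tag{3.5}$$
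Since $\sum\delta_m^2<\infty$, there is an infinite set $\mathcal N$ of even integers along which $m\delta_m^2\to0$. The term $k=0$ in (3.5) shows, as above, that $v_m\rightharpoonup0$ along $\mathcal N$.

Next, for $k\ge n$ and $\|y\|\le1$,
$$|\langle v_{k+1}-v_k,y\rangle|\le10\,\delta_ke_k(y)+2\pi2^{-k}. \tag{3.6}$$
To prove this, we use decompositions $y=y_g'+y_g''$, for $g\in\mathcal P_k$, with
$$\|U_gy_g'-y_g'\|\le2\pi2^{-k},\qquad\operatorname*{avg}_{g\in\mathcal P_k}\|y_g''\|^2\le2e_k(y)^2.$$
For even $k$, they come from Lemma 2.6 applied to each $U_g$ with $R=2^k$. For odd $k$, apply the lemma once to $U_{W_k}$ with $R=3K_k2^k$, and note that every $g$ equals $W_k^j$ with $j<3K_k$. In both cases,
$$|\langle U_gv_k-v_k,y\rangle|\le\|U_gv_k-v_k\|\,\|y_g''\|+\|U_g^*y_g'-y_g'\|.$$
The last term equals $\|U_gy_g'-y_g'\|$. Averaging over $g$, with the Cauchy–Schwarz inequality and Lemma 2.7, gives (3.6).

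Fix $r\ge n$ and let $m\in\mathcal N$ with $m\ge r+2$. Sum (3.6) with $y=v_m$ over $r\le k\le m-2$, and use $\|v_m-v_{m-1}\|\le6\delta_{m-1}$. By (3.5) and the Cauchy–Schwarz inequality,
$$\|v_m\|^2\le|\langle v_r,v_m\rangle|+6\delta_{m-1}+70\sqrt m\,\delta_m+4\pi2^{-r}.$$
The first three terms tend to $0$ along $\mathcal N$. Since $r$ is arbitrary and $\|v_m\|$ is nonincreasing, $v_m\to0$. This proves (3.4).

**Step 4. A uniform ergodic theorem holds for each letter.**

Let $P$ be the orthogonal projection onto $E$, and put $I_a(j,q)=\{0\le k<q:\omega_{j+k}=a\}$. We claim that, for every letter $a$ and every $v\in H$,
$$\lim_{q\to\infty}\ \sup_{j\ge1}\Big\|\operatorname*{avg}_{k\in I_a(j,q)}V_{\omega_j\cdots\omega_{j+k-1}}v-Pv\Big\|=0. \tag{3.7}$$

This is trivial for $v\in E$, so let $v\in E^\perp$ with $\|v\|\le1$. For a word $w$ put
$$\Sigma(w)=\sum_{k:\,w_k=a}V_{w_1\cdots w_{k-1}}v.$$
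Then $\Sigma(ww')=\Sigma(w)+V_w\Sigma(w')$ and $\|\Sigma(w)\|\le|w|$. Also $\Sigma(w)\in E^\perp$, by Lemma 2.2(3).

For $n<m$, the word $W_m$ contains disjoint copies of $W_n$ preceded by the prefixes $g_{m-1}\cdots g_n$, where $g_k\in\mathcal P_k$. Separating these copies from the remaining letters gives
$$\frac{\|\Sigma(W_m)\|}{h_m}\le\|G_{m-1}\cdots G_n\Sigma(W_n)\|+1-\prod_{k\ge n}\frac{3K_kh_k}{h_{k+1}}.$$
Let $m\to\infty$ and then $n\to\infty$. By (3.4) and (W2), $\Sigma(W_m)/h_m\to0$. By (W3), $\Sigma(w)/|w|\to0$ uniformly over the factors $w$ of $\omega$ as $|w|\to\infty$. By (W1), the ratio $|I_a(j,q)|/q$ is bounded away from zero for large $q$, uniformly in $j$. This proves (3.7).

**Step 5. The iterates are bounded and satisfy a descent inequality.**

We begin with the usual estimate for this type of scheme [12]. Put
$$x_n=z_n-z^*,\qquad b=\xi f(z^*)-Dz^*,\qquad d_n=\|x_n\|^2-\|T_{\omega_n,n}z_n-z^*\|^2\ge0.$$
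For large $n$, we have $\|(1-\sigma_n)I-\epsilon_nD\|\le1-\sigma_n-\epsilon_n\bar\xi$, and the right side is at least $1/2$. Hence
$$\|x_{n+1}-\epsilon_nb\|\le(\epsilon_n\alpha\xi+\sigma_n)\|x_n\|+(1-\sigma_n-\epsilon_n\bar\xi)\|T_{\omega_n,n}z_n-z^*\|.$$
In particular, $\|x_{n+1}\|\le(1-c\epsilon_n)\|x_n\|+\epsilon_n\|b\|$, so $\{x_n\}$ is bounded. Convexity of the square gives, for large $n$,
$$\|x_{n+1}\|^2\le(1-c\epsilon_n)\|x_n\|^2-\tfrac12d_n+2\epsilon_n\langle b,x_{n+1}\rangle. \tag{3.8}$$

**Step 6. For each $\eta>0$ there are $q\in\mathbb N$ and $\beta>0$ such that, for all large $j$,**
$$\sum_{n=j}^{j+q-1}d_n\le\beta\quad\Longrightarrow\quad\sum_{n=j}^{j+q-1}\langle b,x_{n+1}\rangle\le\eta q. \tag{3.9}$$

Put $\tilde T_ax=T_a(z^*+x)-z^*$, and let $L_a$ be the linear operator in (2.1) for $T_a$. By boundedness, (C1), (C4) and the convergence of $T_{a,n}$,
$$x_{n+1}-\tilde T_{\omega_n}x_n\to0,\qquad\|x_n\|^2-\|\tilde T_{\omega_n}x_n\|^2-d_n\to0.$$

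Suppose the claim fails for some $\eta$. Then, for each $q$, there are arbitrarily late windows of length $q$ with arbitrarily small $\sum d_n$ that violate the conclusion of (3.9). By (2.1), we can choose such a window, starting at $j=j_q$, on which
$$\|x_n\|^2-\|\tilde T_{\omega_n}x_n\|^2,\qquad\|\tilde T_{\omega_n}x_n-L_{\omega_n}x_n\|,\qquad\|x_{n+1}-L_{\omega_n}x_n\|$$
are all at most $q^{-2}$. It follows that
$$\|x_{j+k}-L_{\omega_{j+k-1}}\cdots L_{\omega_j}x_j\|\le1/q\qquad(0\le k\le q).$$

Apply Step 4 to $V_a=L_a^*$. Pass to a subsequence of $q$ along which $Px_{j_q}\rightharpoonup y$. Then $L_ay=y$ for every $a$, by Lemma 2.2(3). Taking inner products with a fixed $v$ and using (3.7), we obtain
$$\operatorname*{avg}_{k\in I_a(j_q,q)}x_{j_q+k}\rightharpoonup y\qquad(a=1,\dots,N). \tag{3.10}$$

For $n$ in the window with $\omega_n=a$, expanding $\|\tilde T_ax_n-\tilde T_ay\|^2\le\|x_n-y\|^2$ gives
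$$\|\tilde T_ay\|^2-2\langle L_ax_n,\tilde T_ay\rangle\le\|y\|^2-2\langle x_n,y\rangle+O(q^{-2}).$$
Average over these $n$ and use (3.10). In the limit, $\|\tilde T_ay-y\|^2\le0$. Thus $z^*+y\in\Omega$, and (3.1) gives $\langle b,y\rangle\le0$.

The mean of $x_{n+1}$ over the window differs by $O(1/q)$ from a convex combination of the $N$ means in (3.10). It therefore converges weakly to $y$. The choice of the windows gives $\langle b,y\rangle\ge\eta$, a contradiction.

**Step 7. The sequence $z_n$ converges strongly to $z^*$.**

Fix $\eta>0$ and take $q,\beta$ from Step 6. Put
$$\Gamma=\sup_n2|\langle b,x_n\rangle|,\qquad\tau_j=\sum_{n=j}^{j+q-1}\epsilon_n,\qquad\nu_j=\sum_{n=j}^{j+q-1}|\epsilon_{n+1}-\epsilon_n|.$$
For large $j$, (3.8) gives $\|x_n\|^2\ge\|x_{j+q}\|^2-\Gamma\tau_j$ throughout the window. Summing (3.8) over the window,
$$(1+c\tau_j)\|x_{j+q}\|^2\le\|x_j\|^2+c\Gamma\tau_j^2+\sum_{n=j}^{j+q-1}\Big(2\epsilon_n\langle b,x_{n+1}\rangle-\tfrac12d_n\Big).$$

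If $\sum d_n>\beta$, the last sum is at most $\Gamma\tau_j-\beta/2$, which is negative for large $j$. Otherwise, (3.9) and $|\epsilon_n-\tau_j/q|\le\nu_j$ bound it by $2\eta\tau_j+\Gamma q\nu_j$. Also $c\Gamma\tau_j\le\eta$ for large $j$. So $\zeta_j=\max\{\|x_j\|^2-3\eta/c,0\}$ eventually satisfies
$$\zeta_{j+q}\le\frac{\zeta_j}{1+c\tau_j}+\Gamma q\nu_j.$$
Along each residue class modulo $q$, we have $\sum\tau_j=\infty$ by (C2) and $\sum\nu_j<\infty$ by (C3). Hence $\zeta_j\to0$. Since $\eta$ is arbitrary, $x_n\to0$. $\square$

**Corollary 3.2.** *Let $F,F_1,\dots,F_{N_1}$ satisfy Assumption 2.1. Let $M_k$ be maximal monotone and $B_k:H\to H$ be $\alpha_k$-inverse strongly monotone, for $k=1,\dots,N_2$. Assume that:*

1. *$\gamma>0$, $\gamma\|A_i\|^2<2$ for all $i$, and $0<r_n\to r\in(0,\infty)$;*
2. *$\lambda_{k,n}\in(0,2\alpha_k]$ and $\lambda_{k,n}\to\lambda_k>0$, and $B_k$ is affine whenever $\lambda_k=2\alpha_k$;*
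3. *the nonexpansive mappings $S_n$ converge uniformly on bounded sets to a linearly averaged mapping $S$ with $Fix(S)=\bigcap_nFix(S_n)$;*
4. *$\Omega=Fix(S)\cap SEP\cap\bigcap_k(B_k+M_k)^{-1}(0)$ is nonempty.*

*Put $N=N_1+N_2+1$, and let $T_{1,n},\dots,T_{N,n}$ be the mappings*
$$T^F_{r_n}\big(I-\gamma A_i^*(I-T^{F_i}_{r_n})A_i\big),\qquad J_{M_k,\lambda_{k,n}}(I-\lambda_{k,n}B_k),\qquad S_n.$$
*With $f,D,\xi,\epsilon_n,\sigma_n$ and $\omega$ as in Theorem 3.1, the sequence (1.3) converges strongly to the solution of (3.1).*

*Proof.* Put $Y_i=I-T_r^{F_i}$. Since $Y_i$ is firmly nonexpansive,
$$\langle A_i^*Y_iA_ix-A_i^*Y_iA_iy,x-y\rangle\ge\|Y_iA_ix-Y_iA_iy\|^2.$$
Hence $I-\gamma A_i^*Y_iA_i$ is averaged, and the same holds with $r_n$ in place of $r$. Taking $y\in\Omega$ shows that its fixed point set is $A_i^{-1}EP(F_i)$.

The listed mappings are therefore nonexpansive and fix $\Omega$. By Lemma 2.2, they converge uniformly on bounded sets to mappings whose common fixed point set is $\Omega$. These limits are linearly averaged by Lemma 2.4, so Theorem 3.1 applies. $\square$

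**Corollary 3.3.** *Let $V_1,\dots,V_N$ be nonexpansive linear operators on $H$, not necessarily commuting, and let $P$ project orthogonally onto their common fixed space. If $\omega=\omega^*$, or if $\dim H<\infty$ and $\omega=\omega^\circ$, then*
$$\frac1q\sum_{k=0}^{q-1}V_{\omega_j}\cdots V_{\omega_{j+k-1}}v\to Pv$$
*strongly for every $v\in H$, uniformly in $j$.*

*Proof.* The left side is a convex combination of the means in (3.7). $\square$

The next theorem gives the obstructions. They already occur for Halpern's iteration
$$z_1=u,\qquad z_{n+1}=\epsilon_nu+(1-\epsilon_n)T_{\omega_n}z_n. \tag{3.11}$$

**Theorem 3.4.** *Let $N\ge2$, let $\omega$ be any order, and let $\epsilon_n\in[0,1]$ be arbitrary.*

1. *Suppose that $p_\omega(n)<(N-1)n+1$ for some $n$, or that $\omega$ is a concatenation of permutations of the $N$ letters. Then there are rotations $T_a$ of $\mathbb R^2$ with $\Omega=\{0\}$, and a unit vector $u$, such that (3.11) satisfies $\|z_n\|\ge1/2$ for all $n$.*
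2. *On $\mathbb R^2$, let $T_1x=(\|x\|,0)$, let $T_a(x_1,x_2)=(x_2,x_1)$ for $a\ge2$, and let $u=(1,1)$. These mappings are nonexpansive and $\Omega=\{0\}$, but (3.11) satisfies $\|z_n\|\ge1$ for all $n$.*

*Proof.* (1) We first find $\theta\in\mathbb R^N\setminus\{0\}$ for which the sums $\theta_{\omega_j}+\dots+\theta_{\omega_k}$ are uniformly bounded. For a concatenation of permutations, take $\theta=(1,-1,0,\dots,0)$.

In the other case, $p_\omega(0)=1$ implies that $p_\omega(m+1)-p_\omega(m)\le N-2$ for some $m\ge0$. We use a dimension count; compare Tijdeman's complexity bound [15]. Take as unknowns $\theta\in\mathbb R^N$ and a real function $\phi$ on the factors of length $m$. For each factor $w$ of length $m+1$, impose
$$\theta_{w_1}=\phi(w_2\cdots w_{m+1})-\phi(w_1\cdots w_m).$$
The solution space has dimension at least $N+p_\omega(m)-p_\omega(m+1)\ge2$. If $\theta=0$, then $\phi$ is constant. So some solution has $\theta\ne0$, and its sums along $\omega$ telescope.

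Rescale $\theta$ so that its coordinates and all these sums have modulus at most $\pi/3$. On $\mathbb C=\mathbb R^2$, take $T_az=e^{\mathrm i\theta_a}z$ and $u=1$. Then $\Omega=\{0\}$. Each $z_n$ is a convex combination of numbers $e^{\mathrm it}$ with $|t|\le\pi/3$, so $\operatorname{Re}z_n\ge1/2$.

(2) The ray $Fix(T_1)$ meets the diagonal only at $0$. All the mappings preserve the norm and the nonnegative quadrant. Suppose $\|z_n\|\ge1$ and put $y=T_{\omega_n}z_n$. Since $\langle u,y\rangle\ge\|y\|$,
$$\|z_{n+1}\|\ge\langle z_{n+1},y/\|y\|\rangle\ge\epsilon_n+(1-\epsilon_n)\|y\|\ge1.\qquad\square$$

The mapping $T_1$ in part (2) can be regarded as a critical forward–backward mapping or as $S$. So neither the affinity condition nor the condition on $S$ can simply be deleted from Corollary 3.2.

## 4. Numerical Illustration

**Example 4.1.** Let $H=\mathbb C$, regarded as a real plane. Take $B_1z=(1-\mathrm i)z$, $B_2z=(1+\mathrm i)z$ and $M_1=M_2=0$. Both $B_k$ are $\frac12$-inverse strongly monotone, and their only zero is $0$. At the critical step size $\lambda=1$, we have $T_1z=\mathrm iz$ and $T_2z=-\mathrm iz$.

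In (1.3), choose $f\equiv1$, $D=I$, $\xi=1$, $\sigma_n=0$, $\epsilon_n=1/(n+1)$ and $z_1=0$. Then $w_n=nz_n$ satisfies $w_{n+1}=1+T_{\omega_n}w_n$, and the iterates can be computed exactly.

For the cyclic order $1212\cdots$, each sweep adds $1-\mathrm i$ to $w_n$. Hence $|z_n|=(n-1)/(\sqrt2\,n)$ for odd $n$.

For $\omega^\circ$, reading $W_m$ applies an affine map $w\mapsto\mu_mw+y_m$. Let $W_0$ be empty and put $t_m=(-1)^m\mathrm i$. By (2.3),
$$\mu_{m+1}=\mu_m^3t_m,\qquad y_{m+1}=y_m+\mu_m\big(1+t_m(1+\mu_m)y_m\big),$$
with $\mu_0=1$ and $y_0=0$. Thus $\mu_m=\mathrm i^m$ and $y_{4j+4}=-5y_{4j}-2$. It follows that
$$z_n=\frac{(-5)^j-1}{3n}\qquad\text{at}\qquad n=\frac{81^j+1}2.$$

Table 1. Distance of $z_n$ from the solution, evaluated from these formulas.

| $n$ | cyclic order | order $\omega^\circ$ |
|---:|:---:|:---:|
| 41 | 0.68986 | $4.88\times10^{-2}$ |
| 3281 | 0.70689 | $2.44\times10^{-3}$ |
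| 265721 | 0.70710 | $1.58\times10^{-4}$ |
| 21523361 | 0.70711 | $9.66\times10^{-6}$ |

## 5. Conclusion

For linearly averaged mappings with a common fixed point, a fixed aperiodic order removes the need for Bauschke's composition condition. In particular, it permits the critical step size in variational inclusions with affine forward operators. No order can do this for all nonlinear nonexpansive families.

In finite dimension, the least complexity of such an order lies between $(N-1)n+1$ and $(N+3)n$. For all Hilbert spaces, it is determined up to a factor $O(\log n)$. Whether linear complexity is possible in infinite dimension remains open. The stages of $\omega^*$ grow very quickly, and no practical convergence rate is claimed for it.

## References

[1] N. Alon, Y. Roichman, Random Cayley graphs and expanders, Random Structures Algorithms 5 (1994), 271–284.

[2] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150–159.

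[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145. (Source of Assumption 2.1.)

[5] R.V. Chacon, Weakly mixing transformations which are not strongly mixing, Proc. Amer. Math. Soc. 22 (1969), 559–562.

[6] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[7] J. Deepho, Approximating solution for family of split equilibrium by viscosity, Asia Pac. J. Math. 11 (2024), 62.

[8] R. Eskandari, M.S. Moslehian, Convergence of random products of projections under infinite-periodic selections, arXiv:2609.13957 (2026).

[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[10] S. Kakutani, Random ergodic theorems and Markoff processes with a stable distribution, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951), 247–261.

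[11] V. Losert, H. Rindler, Uniform distribution and the mean ergodic theorem, Invent. Math. 50 (1978), 65–74.

[12] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.

[13] J.J. Schäffer, On unitary dilations of contractions, Proc. Amer. Math. Soc. 6 (1955), 322.

[14] D.K. Thimm, Most iterations of projections converge, arXiv:2311.04663 (2023).

[15] R. Tijdeman, On the minimal complexity of infinite words, Indag. Math. 10 (1999), 123–129.

[16] W.A. Veech, Some questions of uniform distribution, Ann. of Math. 94 (1971), 125–138.

[17] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.
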